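# RECOVERING CLEAN REPRESENTATION GEOMETRY FROM UNALIGNED REPLICAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent-Replica CKA removes observation noise using only the Gram matrices of two replicas, so the replicas need not share feature coordinates. We ask which other clean quantities can be recovered from such data, and from how many replicas. Averaged products of clean inner products are indexed by multigraphs. For a connected multigraph, we prove that the number of separate minibatch Gram matrices required is exactly its chromatic index, whereas aligned replicas require only its maximum degree. The characterization covers all estimators, all rational scores of these statistics, and every grouping of replicas into aligned sessions. CKA needs no additional replica without alignment, odd spectral moments of order at least three need a third, and the participation ratio is not identified by any finite number. Aligning replicas in pairs removes every such loss. The obstruction persists for full Gram matrices in high dimension. For Gaussian features with $n\le d$, we determine the minimax rate for every spectral moment. Consistent estimation of the third moment requires $n\gg d^{1/3}$ inputs from three Gram matrices, but $n=d^{1-o(1)}$ from two.

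## 1 INTRODUCTION

Neural representations are commonly compared through inner products or distances between their responses to shared inputs (Kriegeskorte et al., 2008; Kornblith et al., 2019). Noise biases these comparisons, and repeated observations can correct it. Independent-Replica CKA (IR-CKA; Anonymous, 2026) makes the correction by taking the two arguments of each HSIC factor from different replicas. Two replicas then give unbiased factors under unknown, input-dependent, mean-zero noise.

This construction never multiplies a feature vector from one replica by a feature vector from another. Feature averaging and cross-Grams need a common coordinate system, but IR-CKA needs only one Gram matrix per replica. It therefore applies when units cannot be matched between recording sessions, when each session has its own unknown rotation, or when only Gram matrices were stored. How much of the clean geometry can be recovered from these matrices alone?

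The answer is governed by edge coloring. Draw one vertex for each input in a product of clean inner products, and one edge for each factor. Choosing a replica for each factor colors the edges. The product is unbiased if edges that meet have different colors. For example, the leading term of an IR self factor is a double edge with two colors. A triangle, which represents the third spectral moment, needs three colors. A loop, which represents signal power, cannot be colored at all. This argument leaves open whether cancellation between biased terms, a nonlinear correction, or an estimated alignment could succeed with fewer replicas.

Theorem 2 shows that they cannot. When the coloring does not exist, there are two bounded observation laws with identically distributed minibatch Grams and different clean scores. Theorem 4 extends the obstruction to full $n\times n$ Grams in dimension $O(n^{1+\delta})$, for arbitrarily small $\delta>0$. Theorem 5 measures its statistical cost for Gaussian features. At $n=d$, the minimax error of the normalized third spectral moment has order $(\log d)^{-3}$ with two Grams and $d^{-1}$ with three. All lower bounds concern an unknown noise law. A known corruption mechanism may permit further corrections.

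## 2 RELATED WORK

**Noise correction from repeated measurements.** The closest work is IR-CKA (Anonymous, 2026), which compares several placements of independence in the three factors of linear CKA. Kutlu (2026) also estimates self factors by pairing Grams from different observations, and Xiong et al. (2026) use two presentations to debias a centered kernel distance. Crossvalidated distances (Walther et al., 2016) use products across aligned replicas. Shirota (2026) characterizes the allocations of binary trials to visits that identify a nonlinear latent covariance. We study a different restriction, the loss of alignment, and obtain a necessary and sufficient condition for every rational score of inner-product statistics.

**Spectral moment estimation.** Products of Gram entries around cycles estimate spectral moments (Li et al., 2014; Kong and Valiant, 2017). These works establish the sample size $d^{1-2/k}$ for the $k$th moment without observation noise. With noise, two aligned trials give unbiased estimates of every moment (Pospisil and Pillow, 2024; Chun et al., 2025). Theorem 5 shows that unaligned replicas retain the noiseless sample size exactly when the cycle can be colored, and gives sharp rates otherwise. Its proof uses polynomial approximation and moment-matched priors, following Lepski et al. (1999) and Cai and Low (2011).

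**Unknown rotations and graph invariants.** Pumir et al. (2021) recover a point cloud from many rotated copies under isotropic Gaussian noise by averaging Grams. The indexing of orthogonal tensor invariants by graphs is classical, with edge-colored graphs arising when each tensor mode is rotated separately (Szegedy, 2007; Williams, 2016). The related vanishing of odd moments under separate rotations appears in Wyderka and Ketterer (2022). These facts concern polynomial invariants and do not settle identification: all even moments of a covariance together determine its odd moments. Our identification argument adapts the disjoint-union proof of Erdős et al. (1979) that connected subgraph densities vary independently.

## 3 SESSIONS, GRAPH STATISTICS, AND ESTIMATORS

Inputs $\omega_1,\dots,\omega_n$ are i.i.d. Input $i$ has clean features $x_{A,i},x_{B,i}$ in two models. Its $s$th replica is $(\widetilde x_{A,i}^{(s)},\widetilde x_{B,i}^{(s)})$, for $s\in[m]$. Given the inputs, these observations are independent over $(i,s)$, have a law depending only on $\omega_i$, and have mean $(x_{A,i},x_{B,i})$. We assume that all moments are finite. Conditional on the inputs, this is the noise model of Anonymous (2026). Dimensions are finite but unrestricted.

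**Designs.** A design $\mathbf m=(m_1,\dots,m_r)$ divides the $m=\sum_cm_c$ replicas into $r$ sessions. Coordinates are comparable only within a session. The inputs are split into disjoint batches of size $b$, and we observe

$$K^{st}_{\ell,ij}=\big\langle\widetilde x^{(s)}_{\ell,i},\widetilde x^{(t)}_{\ell,j}\big\rangle,\qquad \ell\in\{A,B\},\tag{1}$$

for all $i,j$ in a common batch and all $s,t$ in a common session. The cases $i=j$ and $s=t$ are included. The *separate* design $(1,\dots,1)$ supplies the ordinary Grams used by IR-CKA. The *aligned* design $(m)$ supplies all cross-Grams as well. Taking $b=n$ gives full matrices.

**Graph statistics and scores.** A graph $G$ will mean a nonempty finite multigraph on $[v]$, with loops allowed and no isolated vertices. Each edge $e$ has ends $e^-,e^+$ and a model label $\ell(e)$. Define

$$t_G=\mathbb E\prod_{e\in E(G)}\big\langle x_{\ell(e),e^-},x_{\ell(e),e^+}\big\rangle.\tag{2}$$

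Its finite-pool version $t_G^{\mathcal B}$ averages the same product over all injections of $[v]$ into a set $\mathcal B$ of inputs. Since $t_G$ factors over components, connected graphs suffice.

A *score* is $\Phi(t_{G_1},\dots,t_{G_g})$, where the $G_j$ are connected and pairwise nonisomorphic as edge-labeled graphs, and $\Phi$ is a rational function depending on each argument. A score is *identified* if any two laws on which it is defined, and which give the same distribution of (1) on one batch, give it the same value. A score that is not identified has no consistent estimator at that batch size, however many batches are observed.

**Colored IR.** Call $G$ *admissible* for $\mathbf m$ if its edges can be colored by $[r]$ so that each vertex meets at most $m_c$ edge ends of color $c$. A loop contributes two ends. For the aligned design, this says that the maximum degree satisfies $\Delta(G)\le m$. For the separate design, it says that the chromatic index satisfies $\chi'(G)\le m$, where $\chi'(G)=\infty$ if $G$ has a loop.

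Given an admissible coloring, assign the ends of color $c$ at each vertex to distinct replicas of session $c$. Let $s_e^-,s_e^+$ be the replicas assigned to the ends of $e$. With $(b)_v=b(b-1)\cdots(b-v+1)$, put

$$\widehat t_G^{\,\mathcal B}=\frac1{(b)_v}\sum_{\iota:[v]\hookrightarrow\mathcal B}\ \prod_{e\in E(G)}K^{s_e^-s_e^+}_{\ell(e),\,\iota(e^-)\iota(e^+)},\tag{3}$$

and let $\widehat t_G$ be its average over batches. The HSIC$_1$ kernel $P_{ij}Q_{ij}-2P_{ij}Q_{ik}+P_{ij}Q_{kl}$ of Song et al. (2012) consists of three two-edge graphs. IR-CKA applies (3) to them, giving the $P$ and $Q$ edges different colors.

## 4 IDENTIFICATION AND MINIMAX RISK

We begin with the guarantee supplied by a coloring and then show that the coloring is necessary. Full Gram matrices and estimation rates follow.

**Proposition 1** (Mean and variance of colored IR)**.** *If $G$ is admissible and $b\ge v$, then*

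$$\mathbb E[\widehat t_G^{\,\mathcal B}\mid\omega_1,\dots,\omega_n]=t_G^{\mathcal B},\qquad \mathbb E\widehat t_G=t_G.$$

*If also $\mathbb E[\|\widetilde x^{(s)}_{\ell,i}\|^2\mid\omega_i]\le M$ almost surely for both models, then $\operatorname{Var}\widehat t_G\le v^2M^{2|E(G)|}/n$.*

**Theorem 2** (Exact identification criterion)**.** *Fix a design $\mathbf m$, a score $\Phi(t_{G_1},\dots,t_{G_g})$, and any batch size $b\ge\max_j|V(G_j)|$. The score is identified if and only if every $G_j$ is admissible for $\mathbf m$. When identification fails, it already fails for laws in which every observed feature vector is zero or a standard basis vector.*

Both proofs are in Appendix A. The dimension of the counterexample depends on $b$. Theorem 2 also has a finite-pool consequence: for a connected inadmissible $G$, no function of the full Grams is unbiased for $t_G^{[n]}$ under all pools and noise laws. Otherwise, averaging over i.i.d. pools would identify $t_G$ at $b=n$.

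**Corollary 3** (Replica counts)**.** *For a score as in Theorem 2, put $\Delta=\max_j\Delta(G_j)$.*

1. *The least number of aligned replicas that identifies it is $\Delta$. The least number of separate replicas is $\max_j\chi'(G_j)$.*
2. *If all $G_j$ are bipartite, these numbers agree. If all are loopless, the second is at most $\lfloor3\Delta/2\rfloor$, and the factor $3/2$ is attained.*
3. *A design with $r$ sessions of two replicas identifies exactly the same scores as one session of $2r$ replicas.*

*Moreover, deciding whether three separate replicas identify $t_G$ is NP-complete for connected simple cubic graphs $G$.*

Part 3 gives a design rule. For identification, it is enough to track units across two presentations, and nothing further is gained by matching units between sessions.

### 4.1 FULL GRAM MATRICES

Full matrices contain more information than disjoint minibatches, and one might use them to estimate the missing alignment. The next result rules out such a remedy once dimension slightly exceeds sample size.

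**Theorem 4** (Obstruction for full Grams)**.** *Let $G$ be connected, have $v$ vertices, and be inadmissible for $\mathbf m$. For each $0<\delta<1/v$, there are a constant $\kappa>1$ and laws $P_n,P_n'$ in dimension $O(n^{1+\delta})$, with observation norms at most one, such that:*

1. *$t_G(P_n')=\kappa\,t_G(P_n)>0$ for every $n$.*
2. *Under $\mathbf m$ with $b=n$, the total variation distance between the two distributions of (1) tends to zero.*
3. *Under any fixed design for which $G$ is admissible, with $b=n$, colored IR satisfies $\widehat t_G/t_G\to1$ in $L^2$ under both laws.*

Thus no estimator using $\mathbf m$ has vanishing relative error on both sequences, although every admissible design supplies one. The proof is in Appendix A.5.

### 4.2 SPECTRAL MOMENTS

The obstruction also occurs for Gaussian features with signal-independent noise. Consider one model with

$$\widetilde x_i^{(s)}=x_i+e_i^{(s)},\qquad x_i\sim\mathcal N(0,\Sigma),\qquad e_i^{(s)}\sim\mathcal N(0,\Omega),\qquad\Sigma+\Omega\preceq I_d.\tag{4}$$

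All signal and noise vectors are independent, and both covariances are unknown. The target is

$$\tau_k=d^{-1}\operatorname{tr}\Sigma^k=d^{-1}t_{C_k},$$

where $C_k$ is the $k$-cycle, $C_1$ is a loop, and $C_2$ is a double edge. The cycle lengths admissible for $m$ separate replicas form the set

$$\Lambda_2=\{2,4,6,\dots\},\qquad\Lambda_m=\{2,3,4,\dots\}\quad(m\ge3).$$

Let $\mathcal R_{k,m}(n,d)=\inf_{\widehat\tau}\sup_{\Sigma,\Omega}\{\mathbb E(\widehat\tau-\tau_k)^2\}^{1/2}$, where $\widehat\tau$ ranges over all functions of the $m$ separate full Gram matrices.

**Theorem 5** (Minimax rates from separate Grams)**.** *Fix $k\ge1$ and $m\ge2$, and put $L=\log d/\log(ed/n)$. For $n_0\le n\le d$,*

$$\mathcal R_{k,m}(n,d)\asymp\begin{cases}\min\{1,\ d^{-1}(d/n)^{k/2}\},&k\in\Lambda_m,\\[2pt] L^{-k},&m=2,\ k\text{ odd},\\[2pt] L^{-2},&m\ge3,\ k=1.\end{cases}\tag{5}$$

*The threshold $n_0$ and the implied constants depend only on $k,m$. With two aligned replicas, the first expression is an upper bound, up to a constant, for every $k\ge1$.*

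Appendix B gives the proof. As $d\to\infty$ in this range, a moment with $k\in\Lambda_m$ can be estimated consistently exactly when $n/d^{1-2/k}\to\infty$. Any other moment can be estimated consistently exactly when $\log n/\log d\to1$. Hence two Grams can estimate a higher moment while failing on a lower one. At $n\asymp d^{2/3}$, their minimax error for $\tau_4$ has order $d^{-1/3}$, but their error for $\tau_3$ stays bounded away from zero. A third Gram reduces the latter to order $d^{-1/2}$.

## 5 APPLICATIONS TO COMMON SCORES

Table 1 applies Theorem 2 to standard population targets. Write $A_{ij}=\langle x_{A,i},x_{A,j}\rangle$, define $B_{ij}$ likewise, and let $\Sigma$ be the clean covariance of model $A$.

Table 1: Least number of replicas that identifies each clean target. Batches are at least as large as the graphs involved.

| Clean target | Deciding graph | Aligned | Separate |
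|---|---|---|---|
| Linear CKA | double edge | $2$ | $2$ |
| CKA with kernel $\langle x,x'\rangle^p$ | $2p$ parallel edges | $2p$ | $2p$ |
| $\operatorname{tr}\Sigma^k$, $k$ even | even cycle | $2$ | $2$ |
| $\operatorname{tr}\Sigma^k$, $k\ge3$ odd | odd cycle | $2$ | $3$ |
| Third kernel moment $\mathbb E(A_{12}A_{23}A_{31})^p$ | $p$-fold triangle | $2p$ | $3p$ |
| Signal variance $\operatorname{tr}\Sigma$ | loop | $2$ | $\infty$ |
| Participation ratio $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$ | loop | $2$ | $\infty$ |
| Pearson RSA of squared distances | two loops at one vertex | $4$ | $\infty$ |

**CKA.** The degree-$p$ numerator is

$$\mathbb EA_{12}^pB_{12}^p-2\mathbb EA_{12}^pB_{13}^p+\mathbb EA_{12}^p\,\mathbb EB_{12}^p,$$

and the self factors have the same form. All graphs are bipartite with degree at most $2p$, so $2p$ separate replicas identify all three factors. Squared CKA is rational and depends on the graph with $2p$ parallel $A$-edges, which occurs in just one self factor. Fewer replicas therefore fail under every design. In particular, the two replicas used by IR-CKA are necessary for the normalized score itself.

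**Spectral summaries.** Write $\Sigma=S-\mu\mu^\top$, where $S$ is the uncentered second moment and $\mu$ is the mean. Then $\operatorname{tr}\Sigma^k$ equals $t_{C_k}$ plus a polynomial in the path statistics $\mu^\top S^j\mu$. Paths need at most two colors, so the cycle decides the count. The participation ratio depends on the loop statistic through its numerator.

**Representational similarity analysis (RSA).** Consider the correlation between $\|x_{A,1}-x_{A,2}\|^2$ and $\|x_{B,1}-x_{B,2}\|^2$. Its covariance and variances involve only graphs with at most two edges, so four aligned replicas suffice. Its square depends on $\mathbb E\|x_{A,1}\|^4$, which occurs in only one variance. The corresponding graph has degree four and contains loops, giving both lower bounds.

## 6 CONCLUSION

The two-replica construction of IR-CKA is one case of a general rule: a clean score is identified exactly when its graphs can be colored within the available sessions. CKA loses no replicas to misalignment because its graphs are bipartite. Odd cycles and loops behave differently, and in the Gaussian model at $n=d$ they turn polynomial convergence into logarithmic convergence.

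The results are worst-case statements over unknown noise. They do not give the smallest dimension at which identification fails or an explicit value of $\kappa$ in Theorem 4. The rates in Theorem 5 are for fixed $k,m$ and $n\le d$, with no constraint on computation.

## REPRODUCIBILITY STATEMENT

This paper reports no experiments. The appendices prove all results and state the classical coloring and approximation theorems where they are used.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## A GRAPH STATISTICS AND IDENTIFICATION

### A.1 PROOF OF PROPOSITION 1

*Proof.* Each product in (3) uses any observation $(i,s)$ at most once and is linear in each observation it uses. Conditional independence therefore replaces every observation by its clean mean. This proves both mean identities.

By Cauchy–Schwarz and conditional independence, each product has second moment at most $M^{2|E(G)|}$. Products on disjoint inputs are independent. Two independent uniform injections into a batch have intersecting images with probability at most $v^2/b$. The batch variance is thus at most $v^2M^{2|E(G)|}/b$. Averaging the $n/b$ independent batches gives the bound. □

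### A.2 INDEPENDENCE OF CONNECTED PATTERNS

Fix an integer $q\ge1$. A *pattern* $H$ consists of a nonempty finite set of nodes, each labeled $A$ or $B$, and a finite multiset of blocks. Each block is a nonempty multiset of at most $q$ nodes, and every node occurs in a block. Write $|H|$ for the number of blocks. A pattern is *connected* if its nodes cannot be split into two nonempty parts with each block inside one part. Isomorphisms preserve labels and multiplicities.

Let $\mathcal A=[D]\times\{A,B\}$ be an alphabet of labeled symbols. Introduce a real variable $z_\alpha$ for every multiset $\alpha$ of symbols with $1\le|\alpha|\le q$. Define

$$f_H(z)=\sum_\phi\ \prod_{\text{blocks }\sigma}z_{\phi(\sigma)},\tag{6}$$

where $\phi$ ranges over label-preserving maps from nodes to $\mathcal A$. This polynomial is the product of the polynomials of the components of $H$.

**Lemma A1** (Full rank)**.** *Let $H_1,\dots,H_R$ be pairwise nonisomorphic connected patterns. For some $D$, the Jacobian of $(f_{H_1},\dots,f_{H_R})$ has rank $R$ on a dense open set.*

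*Proof.* First use an alphabet with $D_0$ at least the largest number of nodes. We claim that the polynomials are linearly independent.

Suppose a nontrivial linear relation holds. Among the patterns with nonzero coefficient, choose $H$ with the most nodes, say $u$. An injective $\phi$ contributes a monomial involving exactly $u$ symbols, and this monomial has positive coefficient in $f_H$. If a pattern $H'$ in the relation produces it through $\phi'$, then $\phi'$ has the same $u$ symbols as its image. By maximality $\phi'$ is injective, and $\phi^{-1}\phi'$ is an isomorphism. Hence $H'=H$, so the monomial cannot cancel. This proves the claim.

Linear independence gives points $z^{(1)},\dots,z^{(R)}$ for which the matrix $F=[f_{H_i}(z^{(j)})]_{i,j}$ is invertible. Take $R$ disjoint copies of the alphabet, so that $D=RD_0$. For $\lambda\in\mathbb R^R$, set $z(\lambda)_\alpha=\lambda_jz^{(j)}_\alpha$ when $\alpha$ lies in copy $j$, and set it to zero when $\alpha$ meets several copies. By connectedness, a nonzero term of (6) maps all nodes into one copy. Therefore

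$$f_{H_i}(z(\lambda))=\sum_{j=1}^R\lambda_j^{|H_i|}f_{H_i}(z^{(j)}).$$

At $\lambda=(1,\dots,1)$, the Jacobian in $\lambda$ is $\operatorname{diag}(|H_i|)F$, which is invertible. By the chain rule, some $R\times R$ minor of the Jacobian in $z$ is a nonzero polynomial. It is nonzero on a dense open set. □

### A.3 PROOF OF THEOREM 2

*Proof.* If all $G_j$ are admissible, Proposition 1 expresses each $t_{G_j}$ as the mean of a function of one batch. The score is then identified. For the converse, suppose $G_1$ is inadmissible, and put $q=\max\{m,\Delta(G_1),\dots,\Delta(G_g)\}$.

**Step 1: a family of observation laws.** Let an input be a random vector $p$ in the simplex

$$\mathcal S=\Big\{p\in[0,1]^{\mathcal A}:\sum_ap_a\le1\Big\}.$$

Each replica independently emits symbol $a$ with probability $p_a$, and emits nothing with the remaining probability. Emitting $(j,\ell)$ makes the observation in model $\ell$ the $j$th basis vector and the other observation zero. Emitting nothing makes both zero. The clean features are the two halves of $p$.

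Set $z_\alpha=\mathbb E\prod_{a\in\alpha}p_a$. Finitely supported laws of $p$ attain every point in the convex hull $\mathcal Z$ of the corresponding monomial vectors. The constant and these monomials are linearly independent on $\mathcal S$, because $\mathcal S$ has nonempty interior. Thus $\mathcal Z$ lies in no affine hyperplane and has nonempty interior.

**Step 2: the clean statistics.** Associate a pattern $G^*$ with a graph $G$. Its nodes are the edges of $G$. It has one block for each vertex, listing the incident edges with loops counted twice. Expanding the inner products in (2) gives

$$t_G=f_{G^*}(z).\tag{7}$$

The pattern $G^*$ determines $G$ up to isomorphism and is connected when $G$ is.

Call a pattern *admissible* if its nodes can be colored by $[r]$ so that each block contains at most $m_c$ nodes of color $c$, counted with multiplicity. Then $G^*$ is admissible exactly when $G$ is.

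**Step 3: the law of one batch.** The entry $K^{st}_{\ell,ij}$ is the indicator that observations $(i,s)$ and $(j,t)$ emit the same symbol and that this symbol has label $\ell$. The joint law of these finitely many indicators is determined by the expectations of products over their nonempty subsets.

Fix such a subset. Join two observations when a chosen entry pairs them, and call the components on the observations involved *clusters*. If a cluster contains entries with both labels, the product is identically zero. Otherwise, the product indicates that all observations in each cluster emit a common symbol with that cluster's label.

In the latter case, form a pattern $H$ whose nodes are the clusters. For each input $i$ involved, include one block listing the cluster of each involved observation $(i,s)$. Summing over the emitted symbols and using independence shows that the expected product is $f_H(z)$.

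Every cluster lies in a single session. Color it by that session. Input $i$ has only $m_c$ observations in session $c$, so $H$ is admissible, as are its components. Consequently, the batch law is determined by the values $f_H(z)$ for connected admissible patterns with at most $b$ blocks.

**Step 4: varying the score.** There are finitely many such patterns up to isomorphism, and they include the admissible $G_j^*$. Append the inadmissible $G_j^*$ to this list, and choose $D$ by Lemma A1. The Jacobian has full row rank at some interior point of $\mathcal Z$. By the submersion theorem, the attainable vectors $(f_H(z))_H$ contain an open box.

The rational function $\partial_1\Phi$ is not identically zero. Hence the box contains a point at which $\Phi$ is defined and $\partial_1\Phi\ne0$. A small change in only the $G_1^*$ coordinate stays in the box and changes the score. By Step 3, it leaves the batch law unchanged. □

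Every $f_H$ is nonnegative on $\mathcal Z$, so all coordinates in this open box are strictly positive. We use this in Appendix A.5.

### A.4 PROOF OF COROLLARY 3

*Proof.* Part 1 specializes Theorem 2 to the two designs.

For part 2, every bipartite multigraph satisfies $\chi'=\Delta$ (König, 1916), and every loopless multigraph satisfies $\chi'\le\lfloor3\Delta/2\rfloor$ (Shannon, 1949). The $p$-fold triangle has degree $2p$ and $3p$ pairwise adjacent edges, so it attains the factor $3/2$.

For part 3, admissibility for $r$ sessions of size two implies $\Delta(G)\le2r$. Conversely, suppose $\Delta(G)\le2r$. Take two copies of $G$ and join the copies of each vertex $i$ by $2r-\deg(i)$ edges. The result is $2r$-regular. Every $2r$-regular multigraph, with loops allowed, decomposes into $r$ spanning 2-regular subgraphs (Petersen, 1891). Their restrictions to $G$ give an admissible coloring.

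Finally, deciding whether a simple cubic graph has chromatic index three is NP-complete (Holyer, 1981). This remains true for connected graphs: two cubic components can be merged by replacing an edge $ab$ of one and an edge $a'b'$ of the other by $aa'$ and $bb'$. In a proper 3-edge-coloring of the result, each color class is a perfect matching and each side has even order, so the two new edges have the same color. The result is therefore colorable exactly when both components are. □

### A.5 PROOF OF THEOREM 4

*Proof.* Choose an integer $b_0\ge v$ with $b_0\delta>1$. Appendix A.3, applied to the score $t_G$, gives laws $P,P'$ in a fixed dimension $D$ with $0<t_G(P)<t_G(P')$. Their Gram distributions agree on $b_0$ inputs, and hence on fewer. Put $\kappa=t_G(P')/t_G(P)$.

Take $T=\lceil n^{1+\delta}\rceil$ mutually orthogonal copies of each feature space. Each input independently chooses a uniform copy index and places all its replicas in that copy. This defines $P_n,P_n'$ in dimension $DT$. Since $G$ is connected, the product in (2) vanishes unless all $v$ inputs choose the same copy. Both targets are thus multiplied by $T^{1-v}$, proving part 1.

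Given the copy indices, the Grams have independent blocks for the different copies and vanish elsewhere. Their conditional laws agree whenever each copy receives at most $b_0$ inputs. The total variation distance is therefore at most

$$\binom n{b_0+1}T^{-b_0}\le n^{1-b_0\delta}\longrightarrow0.$$

For part 3, every product in (3) is zero or one, and vanishes unless its inputs share a copy. Two independent uniform injections share exactly $j\ge1$ inputs with probability $O(n^{-j})$. In that case, both products equal one with probability at most $T^{1+j-2v}$. Disjoint injections have zero covariance. Since $t_G^2\asymp T^{2-2v}$,

$$\frac{\operatorname{Var}\widehat t_G}{t_G^2}=O\Big(\sum_{j=1}^vn^{-j}T^{j-1}\Big)=O\big(n^{(v-1)\delta-1}\big)\longrightarrow0.$$

Unbiasedness completes the proof. □

## B MINIMAX RATES FOR SPECTRAL MOMENTS

### B.1 VARIANCE OF COLORED CYCLES

Write $\widehat\tau_k=d^{-1}\widehat t_{C_k}$ with $b=n$, under any design for which $C_k$ is admissible. The following bound allows $k$ to grow.

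**Lemma A2** (Cycle variance)**.** *Under (4), if $2k\le n\le d$, then*

$$\|\widehat\tau_k-\tau_k\|_{L^2}\le\frac{\sqrt{2k}}d\Big(3\sqrt{d/n}\Big)^k.\tag{8}$$

*Proof.* Let $s_j\ne s_j'$ be the replicas assigned to the incoming and outgoing edge ends at vertex $j$ of the cycle. The product in (3) equals $\operatorname{tr}\prod_{j=1}^kW_j(\iota(j))$, where

$$W_j(i)=\widetilde x_i^{(s_j)}\widetilde x_i^{(s_j')\top}=\Sigma+V_j(i),\qquad\mathbb EV_j(i)=0.$$

For nonempty $S\subseteq[k]$, let $h_S(\iota)$ be the trace with $V_j(\iota(j))$ at positions $j\in S$ and $\Sigma$ elsewhere. Let $U_S$ be its average over injections $S\hookrightarrow[n]$. Then $d(\widehat\tau_k-\tau_k)=\sum_{S\ne\varnothing}U_S$.

Put $u=|S|$. Terms with different images are uncorrelated, so for any fixed injection $\iota$,

$$\mathbb EU_S^2=\frac1{(n)_u}\sum_{\pi\in\operatorname{Sym}(S)}\mathbb E[h_S(\iota)h_S(\iota\circ\pi)].\tag{9}$$

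Each $V_j$ has a left and a right slot. Let $\mathcal M$ be the matching of the $2u$ slots that joins each right slot to the left slot of the cyclically next position of $S$. For centered jointly Gaussian variables,

$$\operatorname{Cov}(g_1g_2,g_3g_4)=\mathbb Eg_1g_3\,\mathbb Eg_2g_4+\mathbb Eg_1g_4\,\mathbb Eg_2g_3.$$

Apply this identity at each input. The sum in (9) becomes a sum over the $2^uu!$ permutations $\gamma$ of the slots that preserve their grouping into positions. The term indexed by $\gamma$ is a product of traces, one for each cycle of $\mathcal M\cup\gamma\mathcal M$. Each trace involves a product of matrices from $\{\Sigma,\Sigma+\Omega\}$, so its absolute value is at most $d$.

The position pairs and $\mathcal M$ together form a single alternating cycle. A permutation preserving both is determined by the image of one slot. Hence each matching $\gamma\mathcal M$ arises at most $2u$ times. Also, Wick's formula for $g\sim\mathcal N(0,I_d)$ gives

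$$\sum_{\mathcal M'}d^{\#\text{cycles}(\mathcal M\cup\mathcal M')}=\mathbb E\|g\|^{2u}=d(d+2)\cdots(d+2u-2),$$

where the sum is over all perfect matchings of the slots. Since $2u\le n\le d$,

$$\mathbb EU_S^2\le2u\,\frac{(2d)^u}{(n/2)^u}\le2k\,(4d/n)^u.$$

The triangle inequality bounds $\|\sum_SU_S\|_{L^2}$ by $\sqrt{2k}\,(1+2\sqrt{d/n})^k$, which proves (8). □

### B.2 APPROXIMATION BY ADMISSIBLE POWERS

For an integer $J\ge2$, let $\mathcal E_J$ be the distance in $C[0,1]$ from $t^k$ to

$$\mathcal P_J=\operatorname{span}\big(\{1\}\cup\{t^j:j\in\Lambda_m,\ j<J\}\big).$$

**Lemma A3** (Approximation error)**.** *Suppose $k\notin\Lambda_m$. Then $\mathcal E_J\asymp J^{-\theta}$, where $\theta=k$ if $m=2$ and $\theta=2$ if $m\ge3$.*

*Proof.* If $m=2$, then $k$ is odd. By symmetrization, $\mathcal E_J$ is the best uniform error for $|t|^k$ on $[-1,1]$ among polynomials of degree below $J$. Bernstein (1938) proved that this error, multiplied by $J^k$, tends to a finite positive limit.

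If $m\ge3$, then $k=1$. Thus $\mathcal E_J$ is the least norm of a polynomial $P$ of degree below $J$ with $P'(0)=1$. Markov's inequality gives $|P'(0)|\le2(J-1)^2\|P\|_{C[0,1]}$, with equality for the shifted Chebyshev polynomial (DeVore and Lorentz, 1993, Chapter 4). Hence $\mathcal E_J=1/[2(J-1)^2]$. □

### B.3 INDISTINGUISHABLE GAUSSIAN MIXTURES

For a probability measure $\mu$ on $[0,1]$ and an integer $1\le T\le d/2$, draw $\rho_1,\dots,\rho_T$ independently from $\mu$. Set

$$\Sigma=\operatorname{diag}(\rho_1,\dots,\rho_T,0,\dots,0),\qquad\Omega=I_d-\Sigma.\tag{10}$$

Let $\mathbb Q_\mu$ be the resulting mixture law of the $m$ separate full Grams, and write $\mu_j=\int t^j\,d\mu$.

**Lemma A4** (Only admissible moments need to match)**.** *Suppose $1\le J\le n\le d$ and $0<a\le1/(2m^2)$. If $\mu,\nu$ are supported on $[0,a]$ and $\mu_j=\nu_j$ for all $j\in\Lambda_m$ with $j<J$, then*

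$$\operatorname{TV}(\mathbb Q_\mu,\mathbb Q_\nu)\le T\Big(2m^2a\sqrt{n/d}\Big)^J.\tag{11}$$

*Proof.* **Step 1: one coordinate at a time.** Replace $\mu$ by $\nu$ successively in the $T$ signal coordinates. Grams are sums of independent coordinate contributions. By the triangle inequality and data processing, it suffices to prove (11) without the factor $T$ for one signal coordinate together with the $d-T$ pure-noise coordinates. These form a space of dimension $D=d-T+1\ge d/2$.

Rotate each replica of this space by an independent Haar orthogonal matrix. The Grams are unchanged, so it suffices to compare the rotated features. Let $u_s\in\mathbb R^D$ be the rotated signal direction in replica $s$. Let $U$ be the $mD\times m$ block-diagonal matrix with blocks $u_s$, and put $Q=\mathbf1\mathbf1^\top-I_m$. Given $(\rho,U)$, the $n$ concatenated rows are independent with law

$$\mathcal N(0,\ I+\rho UQU^\top).$$

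**Step 2: likelihood inner products.** For symmetric $S,S'$ with operator norms below one, Gaussian integration gives

$$\int\frac{d\mathcal N(0,I+S)}{d\mathcal N(0,I)}\,\frac{d\mathcal N(0,I+S')}{d\mathcal N(0,I)}\,d\mathcal N(0,I)=\det(I-SS')^{-1/2}.$$

Let $\mathcal L_\rho$ be the likelihood ratio of all $n$ rows against the standard Gaussian, averaged over $U$. For an independent copy $U'$, write $Z=U^\top U'=\operatorname{diag}(\xi_1,\dots,\xi_m)$. Sylvester's determinant identity gives, in $L^2$ of the standard Gaussian,

$$\langle\mathcal L_\rho,\mathcal L_{\rho'}\rangle=\mathbb E\det\big(I_m-\rho\rho'(QZ)^2\big)^{-n/2}=\sum_{j\ge0}c_j(\rho\rho')^j.\tag{12}$$

The series converges absolutely and uniformly because $a^2\|QZ\|^2\le a^2m^2<1$.

The $\xi_s$ are independent and symmetric. Hence $c_1=\frac n2\sum_{s\ne t}\mathbb E\xi_s\xi_t=0$. For $m=2$, we have $(QZ)^2=\xi_1\xi_2I_2$, so every odd coefficient vanishes. Thus $c_j=0$ for every positive $j\notin\Lambda_m$.

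**Step 3: coefficient bounds.** The eigenvalues of $(QZ)^2$ have modulus at most $m^2\max_s\xi_s^2$. The coefficients of $\det(I_m-w(QZ)^2)^{-n/2}$ are therefore dominated in absolute value by those of $(1-wm^2\max_s\xi_s^2)^{-mn/2}$. Moreover,

$$\mathbb E\max_s\xi_s^{2j}\le m\prod_{l=0}^{j-1}\frac{1+2l}{D+2l}\le\frac{m\,2^jj!}{\prod_{l=0}^{j-1}(D+2l)}.$$

It follows that

$$|c_j|\le m^{2j+1}\prod_{l=0}^{j-1}\frac{mn+2l}{D+2l}.$$

Every factor in this product is at most $4m$. Those with $l<J\le n$ are at most $4mn/d$. Hence $|c_j|\le m(4m^3)^j(n/d)^J$ for $j\ge J$.

**Step 4: total variation.** Put $\mathcal L_\mu=\int\mathcal L_\rho\,d\mu(\rho)$. Every term of order below $J$ disappears, either by moment matching or by Step 2. Since $|\mu_j-\nu_j|\le a^j$ and $4m^3a^2\le1/2$,

$$\|\mathcal L_\mu-\mathcal L_\nu\|_{L^2}^2=\sum_{j\ge J}c_j(\mu_j-\nu_j)^2\le2m\,(4m^3a^2n/d)^J.$$

Total variation is at most half the $L^2$ distance, and therefore at most $(2m^2a\sqrt{n/d})^J$. Step 1 now gives (11). □

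### B.4 PROOF OF THEOREM 5

*Proof.* For $3\le n\le d$,

$$1\le L=\frac{\log n+\log(d/n)}{1+\log(d/n)}\le\log n.\tag{13}$$

**Step 1: upper bound for admissible cycles.** Since $0\le\tau_k\le1$, the zero estimator has error at most one. Together with Lemma A2, this proves the first upper bound in (5). Every cycle, including the loop, is admissible for two aligned replicas, which proves the final assertion of the theorem.

**Step 2: upper bound for inadmissible cycles.** If $L<20$, the zero estimator suffices. Otherwise, take $J=\lfloor L/10\rfloor$ and a best approximation $P(t)=\sum_j\alpha_jt^j\in\mathcal P_J$ to $t^k$. Then $\|P\|_{C[0,1]}\le2$.

Bernstein's growth inequality bounds a polynomial of degree at most $J$ at $w\in\mathbb C$ by its norm on $[-1,1]$ times $\max_\pm|w\pm\sqrt{w^2-1}|^J$ (DeVore and Lorentz, 1993, Chapter 4). Taking $w=2t-1$ gives $|P(t)|\le2(3+\sqrt{10})^J\le2\cdot7^J$ on the complex unit circle. Cauchy's estimate yields $|\alpha_j|\le2\cdot7^J$.

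Use the estimator

$$\widehat\tau=\alpha_0+\sum_{j\in\Lambda_m,\ j<J}\alpha_j\widehat\tau_j.$$

Its mean is $d^{-1}\operatorname{tr}P(\Sigma)$, so its absolute bias is at most $\mathcal E_J$. By (13), Lemma A2 applies to every term. Using $2K\sqrt{2K}\le3^K$ for integers $K\ge1$, its standard deviation is at most

$$\frac{2J\sqrt{2J}}d\Big(21\sqrt{d/n}\Big)^J\le\frac1d\Big(63\sqrt{d/n}\Big)^J\le\frac{(ed/n)^{5J}}d\le d^{-1/2}.$$

Lemma A3 and (13) show that the total error is $O(L^{-\theta})$.

**Step 3: a common lower bound.** Let $2\le J\le n$ with $\mathcal E_J>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure of norm one on $[0,1]$ that annihilates $\mathcal P_J$ and integrates $t^k$ to $\mathcal E_J$. Its positive and negative parts each have mass $1/2$. Doubling them and rescaling to $[0,a]$ gives probability measures $\mu,\nu$ with the matching moments required by Lemma A4, and with $\mu_k-\nu_k=2a^k\mathcal E_J$.

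Suppose that $a\le1/(2m^2)$, $T\le d/2$, and

$$T\mathcal E_J^2\ge8,\qquad T\Big(2m^2a\sqrt{n/d}\Big)^J\le\frac14.\tag{14}$$

Put $\eta=a^kT\mathcal E_J/d$. Under the two priors (10), the means of $\tau_k$ differ by $2\eta$, and each variance is at most $Ta^{2k}/(4d^2)$. By Chebyshev's inequality, $\tau_k$ deviates from its prior mean by at least $\eta/2$ with probability at most $1/8$.

Given any estimator, choose the prior whose mean is closer to it. By Lemma A4, the two error probabilities of this test sum to at least $3/4$. An error places the estimator at least $\eta$ from the correct prior mean. The two probabilities of $|\widehat\tau-\tau_k|\ge\eta/2$ therefore sum to at least $1/2$. One is at least $1/4$, so

$$\mathcal R_{k,m}(n,d)\ge\frac{a^kT\mathcal E_J}{4d}.\tag{15}$$

**Step 4: choice of parameters.** If $k\in\Lambda_m$, take $J=k$. Then $\mathcal E_J$ is a positive constant, because $t^k$ is not a polynomial of lower degree. Set

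$$T_0=\lceil8/\mathcal E_k^2\rceil,\qquad a=\frac1{16m^2T_0},\qquad T=\min\big\{\lfloor d/2\rfloor,\ T_0\lceil(d/n)^{k/2}\rceil\big\}.$$

For $n_0\ge\max\{k,2T_0\}$, we have $T\ge T_0$, and the second expression in (14) is at most $2T_0(8T_0)^{-k}\le1/4$. Equation (15) gives the first lower bound in (5).

If $k\notin\Lambda_m$, take

$$J=\lceil4L\rceil,\qquad a=\frac1{2em^2},\qquad T=\lfloor d/2\rfloor.$$

For sufficiently large $n_0$, Equation (13) and Lemma A3 give $J\le n$ and $T\mathcal E_J^2\ge8$. The second expression in (14) is at most $d\,(ed/n)^{-J/2}\le1/d\le1/4$. Equation (15) and Lemma A3 then give $\mathcal R_{k,m}(n,d)\gtrsim L^{-\theta}$, completing the proof. □
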